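# Deterministic Explanations in Constraint Answer Set Solving and Why Memory Matters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The black-box and grey-box integration schemas of the solver EZCSP learn one denial each time the constraint solver rejects a candidate answer set. The schemas leave open which denial. We determine how well this choice can be made by a deterministic procedure that sees the rejected sets of constraints, but not the program, and answers each with one infeasible subset. The cost is the number of iterations divided by the least number $m$ of infeasible sets that would have sufficed. For ez-programs with $n$ constraint atoms, the best worst-case ratio is $\Theta(n^2)$ if the procedure remembers earlier calls and has unlimited time. The lower bound needs only difference constraints. If the procedure remembers nothing, the best ratio is $\varphi^n$ up to a polynomial factor, where $\varphi$ is the golden ratio. Minimum-cardinality explanations attain this optimum within a factor of 6, and the lower bound uses linear equations with large coefficients. Even with $\Omega(mn)$ bits of memory, the worst-case ratio can remain exponential. All three lower bounds hold against explicit clear-box refutations that learn nothing.

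## 1 Introduction

Constraint answer set programming (CASP) and satisfiability modulo theories (SMT) divide a problem between two engines. A base solver handles the propositional structure, and a theory solver checks the constraints that the base solver selects. Balduccini and Lierler (2017) formalize three ways of coupling the engines in their system EZCSP. Under *black-box* and *grey-box* integration, the theory solver is consulted on complete candidates only. Under *clear-box* integration it may also be consulted during search. They prove all three schemas correct and find experimentally that none is always fastest.

The first two schemas are attractive because they are easy to assemble from existing tools. Their efficiency, however, depends on a choice that the correctness theorems leave free, namely the denial learned from a rejected candidate. Early in the search there may be just one conflict to see. A complete candidate may contain exponentially many, and a theory solver that has never seen the program must pick one. The usual advice is to pick a small one (Nieuwenhuis et al. 2006).

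We ask how far these schemas can be improved by picking well. We call the deterministic component that picks an *explainer*. It receives only the constraints of the rejected candidates and returns one infeasible subset per iteration. We count iterations rather than running time, and we compare with the least number $m$ of infeasible sets that exclude all bad candidates. Our contributions, for ez-programs with $n$ constraint atoms, are the following.

1. **With memory, the optimal ratio is $\Theta(n^2)$.** One exponential-time explainer needs at most $27n^2m$ iterations with every base solver. Every explainer needs $\Omega(n^2m)$ iterations on some polynomial-size program with difference constraints, when answer sets are enumerated in a suitable fixed order. The upper bound adapts the online set cover algorithm of Alon et al. (2009). The matching lower bound is our main technical result.

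2. **Without memory, the optimal ratio is $\varphi^{n-O(\log n)}$.** Minimum-cardinality explanations are optimal within a factor of 6. The lower bound holds for every base solver and uses linear equations whose coefficients may be very large.

3. **The memory has to grow with $m$.** For $m$ up to a small exponential in $n$, an explainer with $\Omega(mn)$ bits can still be forced to make $2^{\Omega(n)}m$ iterations on difference constraints by an adversarial base solver. The explainer of item 1 needs to retain only $O(mn^3)$ bits between calls.

Black-box and grey-box integration differ in what the *base* solver remembers. For the number of iterations, our results show that the memory of the *theory* side separates a quadratic overhead from an exponential one.

Section 2 introduces the model. Sections 3, 4 and 5 treat unrestricted, absent and bounded memory. Section 6 reviews related results, and Section 7 concludes.

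## 2 Preliminaries

### 2.1 Ez-Programs and Their Candidates

An *ez-program* $\mathcal E$ consists of a logic program $E$ and a set of *constraint atoms*, which we identify with the distinct constraints they denote. The program $E$ may have atoms $\mathit{required}(c)$, for constraint atoms $c$, in the heads of its rules. Each answer set $X$ of $E$ determines a *candidate*
$$M=\{c:\mathit{required}(c)\in X\}.$$
It yields an answer set of $\mathcal E$ exactly when the constraints in $M$ have a common solution. Constraints outside $M$ play no role. This is the weak answer set semantics used by EZCSP.

The base solver works on the *asp-abstraction* of $\mathcal E$. This is $E$ with a choice rule for each $c$ and denials that make $c$ equivalent to $\mathit{required}(c)$.

A finite set of constraints without a solution is a *core*. We do not require cores to be minimal. For a core $L$, the denial $\leftarrow L$ removes exactly those answer sets of the abstraction whose candidates contain $L$. The *cover number* $m(\mathcal E)$ is the least size of a family of cores such that every infeasible candidate contains one of them.

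### 2.2 Integration Schemas

We recall the transition system of Balduccini and Lierler (2017, Section 5.2), with its constraint test read under the semantics above. A state consists of a *record* and some stored denials. The record is a list of literals, some marked as decisions.

- *Decide* appends an unassigned literal as a decision.
- *ASP-Propagate* appends a literal that holds in every answer set of the abstraction that extends the record and satisfies the stored denials. Unit propagation is a special case.
- *CP-Propagate* appends $\bot$ if the constraint atoms true in the record form a core. We call such a step a *theory conflict*.
- *Backtrack* applies to an inconsistent record. It deletes the last decision and everything after it, and appends the complement of that decision. If there is no decision, *Fail* ends the computation.
- Learning rules store denials. Restart rules empty the record and may discard temporary denials.

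We admit two kinds of learned denials. One kind holds in all answer sets of the abstraction that satisfy the stored denials. The other is an *explanation* $\leftarrow L$ of a theory conflict, where $L$ is a core among the atoms true at that conflict. Each conflict has at most one explanation. Without some such restriction, a solver could learn the final answer in one step.

A *refutation* is a path from the empty state that ends with Fail. Clear-box paths use no restarts. Black-box and grey-box paths have theory conflicts only on answer sets of the abstraction, and follow each by an explanation and a restart. The two differ in whether that restart discards temporary denials.

The cover number bounds the cost of all three schemas from below.

**Proposition 1.** *Every refutation of $\mathcal E$ has at least $m(\mathcal E)$ theory conflicts.*

*Proof.* Associate with each conflict its explanation or, if it has none, the set of constraint atoms true at that conflict. Suppose that the candidate of some answer set $X$ of the abstraction contains none of these cores. By induction, $X$ satisfies every learned denial.

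The following invariant holds along the path: $X$ satisfies an entry of the record whenever it satisfies all decisions up to that entry. (Nothing satisfies $\bot$.) ASP-Propagate preserves the invariant by definition. CP-Propagate preserves it because $X$ cannot satisfy a record that contains one of our cores. Backtrack preserves it because $X$ cannot satisfy all decisions of an inconsistent record. The other rules preserve it trivially.

Fail requires an inconsistent record without decisions, which contradicts the invariant. Hence every candidate contains one of the cores. ∎

All our hard programs share a simple form. A program is *$m$-guarded* if there are atoms $g_1,\dots,g_m$ and cores $C_1,\dots,C_m$ such that it includes the rules
$$\mathit{required}(c)\leftarrow g_j\quad(1\le j\le m,\ c\in C_j),\qquad\leftarrow \mathit{not}\ g_1,\dots,\mathit{not}\ g_m.\tag{1}$$

**Proposition 2.** *An $m$-guarded program with $n$ constraint atoms has no answer sets and has cover number at most $m$. It has a clear-box refutation of length $O(mn)$ with $m$ theory conflicts and no learning.*

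*Proof.* Every candidate contains some $C_j$. For $j=1,\dots,m$, decide $g_j$, derive the atoms of $C_j$ by unit propagation, apply CP-Propagate, and backtrack. The record is now $\neg g_1\dots\neg g_m$, without decisions. Unit propagation on the denial in (1) makes it inconsistent, and Fail applies. ∎

### 2.3 Explainers

The iterations of a black-box or grey-box computation form a *run*
$$(M_1,L_1),\dots,(M_T,L_T).$$
Here $M_t$ is an infeasible candidate that contains none of $L_1,\dots,L_{t-1}$, and $L_t\subseteq M_t$ is a core. The base solver chooses $M_t$. For a program without answer sets, the run is *complete* if every candidate contains some $L_t$.

An *explainer* is a function that determines $L_t$ from $M_1,\dots,M_t$. We place no limit on its running time. It has *$b$ bits of memory* if it can be implemented with at most $2^b$ states, where $L_t$ and the next state depend only on the current state and $M_t$. It is *memoryless* if $L_t$ depends only on $M_t$.

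The *ratio* $\rho(n)$ of an explainer is the supremum of $T/m(\mathcal E)$ over its nonempty runs on programs with at most $n$ constraint atoms. Someone who knew an optimal family of cores could always answer with a member of it and achieve ratio 1.

Two of our lower bounds use the following constraints. The *cycle system* with $p\ge2$ slots of sizes $d_0,\dots,d_{p-1}$ has the $n=\sum_s d_s$ difference constraints
$$c_{s,a}:\quad x_{s+1}-x_s\ge a\qquad(0\le s<p,\ 1\le a\le d_s)$$
over the domain $\{0,\dots,n\}$, with indices modulo $p$. *Slot* $s$ is the set $\{c_{s,1},\dots,c_{s,d_s}\}$, and a *transversal* contains exactly one constraint from each slot.

Adding the constraints of a transversal gives $0\ge p$. A set that misses a slot can be solved by walking once around the cycle from the gap. Hence **a set is a core if and only if it contains a transversal**.

**Example 1.** Take $p$ slots of size 2 and, for each $s$, the rules
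$$\mathit{required}(c_{s,1}).\qquad\{f_s\}.\qquad\mathit{required}(c_{s,2})\leftarrow f_s.$$
The cover number is 1. Consider the explainer that returns a transversal using $c_{s,2}$ wherever possible. Its answers have minimum cardinality. Yet if the base solver lists the candidates from largest to smallest, no explanation excludes a later candidate, and the run has length $2^p$.

Now let the explainer return $M_1\cap\dots\cap M_t$, as in the algorithm of Valiant (1984) for learning conjunctions. The intersection shrinks in every iteration, so every run has length at most $p+1$.

The intersection rule needs at most $n+1$ iterations on every program with cover number 1. This might suggest that the optimal ratio is linear. The next section shows that it is not.

## 3 Explainers with Memory

**Theorem 1.**

*(a) There is an explainer with $\rho(n)\le27n^2$ for all $n$.*

*(b) There is a constant $\varepsilon>0$ with the following property. For every explainer and every sufficiently large $n$, there is an $m$-guarded program with $1\le m\le n$, at most $n$ difference constraints, and size polynomial in $n$, on which the explainer has a run of length at least $\varepsilon n^2m$. This run is produced by a base solver that always returns the first remaining answer set in a fixed order.*

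By Proposition 1, part (a) keeps black-box integration within a factor $O(n^2)$ of the theory conflicts of *every* refutation. By Proposition 2, part (b) shows that this factor cannot be improved relative to clear-box integration. The constraints used in part (b) depend only on $n$, so disclosing them to the explainer in advance would not help.

### 3.1 The upper bound

The explainer keeps multiplicative weights on cores and rounds them with a potential function. This is the method of Alon et al. (2009). We give a version that returns exactly one core per call and has no advance knowledge of the constraints.

**Lemma 1.** *For each $\nu\ge1$ there is an explainer such that, in any run involving at most $\nu$ constraints, every core is contained in at most $2\nu(\nu+1)+1$ of the candidates.*

*Proof.* Number the constraints in order of appearance, so that all sets are subsets of $[\nu]=\{1,\dots,\nu\}$. Put $w_1(S)=2^{-\nu}$ for every $S\subseteq[\nu]$.

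In iteration $t$, let $Z_t$ be the total $w_t$-weight of the cores contained in $M_t$. Put $\pi_t(S)=w_t(S)/Z_t$ for these cores, and $\pi_t(S)=0$ for all other sets. Define
$$w_{t+1}(S)=w_t(S)+\pi_t(S)/\nu,\qquad p_t(Y)=\sum_{S\subseteq Y}\pi_t(S)\quad(Y\subseteq[\nu]).$$
Call $Y$ *open at $t$* if it contains none of $L_1,\dots,L_{t-1}$, and let
$$\Phi_t=\sum_{Y\text{ open at }t}\ \prod_{u<t}\bigl(1+p_u(Y)\bigr).$$
Then $\Phi_1=2^\nu$.

If $L_t$ were drawn from $\pi_t$, each term of $\Phi_t$ would be multiplied in expectation by $(1-p_t(Y))(1+p_t(Y))\le1$. So some core $L_t$ in the support of $\pi_t$ gives $\Phi_{t+1}\le\Phi_t$. The explainer returns the first such core.

The candidate $M_t$ is open at $t$, and $1+p\ge2^p$ for $0\le p\le1$. From $\Phi_t\le2^\nu$ we obtain $\sum_{u<t}p_u(M_t)\le\nu$. Therefore
$$Z_t\le\sum_{S\subseteq M_t}w_1(S)+\frac1\nu\sum_{u<t}p_u(M_t)\le2.$$
Every core $C\subseteq M_t$ thus satisfies $w_t(C)\le2$ and
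$$w_{t+1}(C)\ge\Bigl(1+\frac1{2\nu}\Bigr)w_t(C)\ge2^{1/(2\nu)}w_t(C).$$
If $C$ is contained in $r+1$ candidates, then at the last of them $2^{-\nu+r/(2\nu)}\le2$. Hence $r\le2\nu(\nu+1)$. ∎

*Proof of Theorem 1(a).* Apply Lemma 1 with $\nu$ equal to the least power of two that bounds the number of constraints seen so far. Start afresh whenever $\nu$ changes. Since $\nu<2n$ throughout, any core is contained in at most
$$\sum_{\nu=1,2,4,\dots<2n}5\nu^2<27n^2$$
candidates of the run. Every candidate of the run contains one of $m(\mathcal E)$ cores. ∎

This explainer takes exponential time. Between calls it needs only the list of constraints seen and the earlier candidates. The latter occupy $O(m(\mathcal E)\,n^3)$ bits.

### 3.2 The lower bound

We first describe where the two factors of $n$ come from. One slot holds $\Theta(n)$ *labels*. The adversary offers many labels, removes the one the explainer picks, and repeats. It plays this game on $\Theta(n)$ *addresses* in each of $\Theta(n)$ *phases*, which takes $\Theta(n^3)$ iterations. In hindsight, $O(n)$ cores must account for all the games, so each core must serve one address per phase.

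Writing down a fresh address for each phase would cost $\Theta(\log n)$ atoms per phase and give only $\Omega(n^2/\log n)$. We avoid this loss by letting phases share address bits along a binary tree. The difficulty is to show that shared bits leave enough freedom.

Let $V$ be the node set of a complete binary tree with $R=2^h$ leaves. An *address* for a leaf $r$ is an assignment $y$ of bits to the $h+1$ nodes on the path from the root to $r$. Each leaf has $2R$ addresses. We call a pair $(r,y)$ a *demand*. Fix an integer $A$ such that
$$A\,2^{i-2}\ge(i+1)(i+2)^2(i+3)^2\qquad\text{for all }i\ge0,\tag{2}$$
and put $\ell=2AR$.

**Lemma 2.** *Suppose that each demand $(r,y)$ is given a set $J(r,y)\subseteq[\ell]$ of size at least $\ell/2$. Then there are maps $\beta_1,\dots,\beta_\ell:V\to\{0,1\}$ such that, for every demand $(r,y)$, some $j\in J(r,y)$ has $\beta_j$ extending $y$.*

Independent random maps would miss each demand with constant probability. We instead split the labels one node at a time, so that the errors form a convergent series.

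*Proof.* For $i\ge-1$ put $a_i=A\,2^i(i+2)/(i+3)$. For $i\ge0$ put
$$\delta_i=\frac{a_i}2-a_{i-1}=\frac{A\,2^{i-1}}{(i+2)(i+3)}.$$
We choose the values $\beta_j(v)$ from the root downwards.

Let $v$ be a node of height $i$, where leaves have height 0. Let $u$ assign bits to the proper ancestors of $v$. The *pool* $P(v,u)$ is the set of all $j$ for which $\beta_j$ extends $u$. A demand $(r,y)$ lies *below* $(v,u)$ if $r$ is in the subtree of $v$ and $y$ extends $u$. There are $2^i\cdot2^{i+1}$ such demands. We maintain that
$$|J(r,y)\cap P(v,u)|\ge a_i\quad\text{for every demand }(r,y)\text{ below }(v,u).\tag{3}$$
At the root this holds because $\ell/2=A2^h\ge a_h$.

Assume (3) at $v$. The pools at $v$ partition $[\ell]$, so we can treat each separately. Choose $\beta_j(v)$ independently and uniformly for $j\in P(v,u)$.

Fix a demand $(r,y)$ below $(v,u)$, and fix $\lceil a_i\rceil\le A2^i$ members of $J(r,y)\cap P(v,u)$. The number of them with $\beta_j(v)=y(v)$ has mean at least $a_i/2$. By the inequality of Hoeffding (1963) and (2), this number is below $a_{i-1}$ with probability at most
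$$\exp\bigl(-2\delta_i^2/(A2^i)\bigr)\le e^{-2(i+1)}<2^{-2i-2}.$$
There are $2^{2i+1}$ demands below $(v,u)$, so some choice leaves at least $a_{i-1}$ such labels for each of them. Fix that choice.

If $v$ is an inner node, this establishes (3) at both children. If $v$ is a leaf, every demand at $v$ retains at least $a_{-1}=A/4>0$ labels whose maps extend its address. ∎

*Proof of Theorem 1(b).* Let $R$ be the largest power of two with $(2A+7)R\le n$. Use the cycle system with

- one *label slot* of size $\ell$, whose members we identify with $[\ell]$;
- one slot of size 2 for each node in $V$, whose members we identify with the bits 0 and 1;
- $R$ *key slots* of size 3.

It has $\ell+2(2R-1)+3R\le n$ constraints.

We first construct a sequence of candidates against the explainer, and then build the program. Inside each answer $L_t$ fix a transversal $\tau_t$. A set that does not contain $\tau_t$ does not contain $L_t$.

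*The phases.* Number the leaves $1,\dots,R$. There is one phase for each leaf. At the start of phase $r$, keys $\kappa_1,\dots,\kappa_{r-1}$ have been chosen in the first $r-1$ key slots. Consider the earlier transversals that contain all these keys. Choose $\kappa_r$ in key slot $r$ so that at most a third of them contain $\kappa_r$. During phase $r$, call a transversal $\tau_t$ *live* if it contains $\kappa_1,\dots,\kappa_r$.

Treat the addresses $y$ of leaf $r$ in turn. Let $B(y)$ be the current set of labels of live transversals that agree with $y$. While $|B(y)|<\ell/2$, present the candidate that consists of

- all labels outside $B(y)$;
- the bits of $y$ at the nodes on the path to $r$, and both bits at every other node;
- the keys $\kappa_1,\dots,\kappa_r$, and all members of the later key slots.

This set meets every slot, so it is a core. Any transversal inside it contains $\kappa_1,\dots,\kappa_r$, agrees with $y$, and has its label outside $B(y)$. Hence the candidate contains no earlier $\tau_t$. For the same reason, the answer to it enlarges $B(y)$ by exactly one label and does not affect the other addresses of this phase.

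*The number of iterations.* Put $U=2R\cdot\ell/2=R\ell$. Each phase has at most $U$ iterations. Let $\lambda_r$ be the number of live transversals just after $\kappa_r$ is chosen. Then $\lambda_1=0$ and $\lambda_r\le(\lambda_{r-1}+U)/3$, so $\lambda_r\le U/2$ for all $r$.

Each live transversal agrees with exactly one address of $r$. The sets $B(y)$ therefore have total size at most $U/2$ when the phase starts. Each has size at least $\ell/2$ when it ends. So the phase has at least $U/2$ iterations, and the total number $T$ satisfies
$$R^2\ell/2\le T\le R^2\ell.$$

*The cores.* Let $J(r,y)$ be the label set of the last candidate presented for $(r,y)$, or $[\ell]$ if there was none. It has at least $\ell/2$ members. It is contained in the label set of every candidate presented for $(r,y)$, because $B(y)$ only grows.

Take $\beta_1,\dots,\beta_\ell$ from Lemma 2. Let $C_j$ be the transversal consisting of label $j$, the bits $\beta_j$, and the keys $\kappa_1,\dots,\kappa_R$. If $j\in J(r,y)$ and $\beta_j$ extends $y$, then $C_j$ is contained in every candidate presented for $(r,y)$. Thus each $M_t$ contains some $C_{j(t)}$.

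*The program.* Take the rules (1) for $C_1,\dots,C_\ell$. Add, for $1\le t\le T$ and $t<t'\le T$,
$$\{\mathit{sel}_t\}.\qquad\leftarrow\mathit{sel}_t,\mathit{sel}_{t'}.\qquad g_{j(t)}\leftarrow\mathit{sel}_t.\qquad\mathit{required}(c)\leftarrow\mathit{sel}_t\quad(c\in M_t).$$
The program is $\ell$-guarded and has polynomial size. Its abstraction has one answer set for each $t$, with candidate $M_t$. A base solver that always returns the remaining answer set with least $t$ reproduces the sequence above. Finally,
$$T/\ell\ge R^2/2\ge\frac{n^2}{8(2A+7)^2}.\qquad∎$$

We have made no attempt to optimize the constant.

## 4 Explainers without Memory

Define
$$G(n)=\max_k\binom{n-k}{k}.$$
The numbers $\binom{n-k}{k}$ sum to the Fibonacci number $F_{n+1}$. Hence $F_{n+1}/(n+1)\le G(n)\le F_{n+1}$, and $G(n)=\varphi^{n-O(\log n)}$ with $\varphi=(1+\sqrt5)/2$.

**Theorem 2.**

*(a) Every explainer that returns a core of minimum cardinality has $\rho(n)\le6\,G(n)$.*

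*(b) For every memoryless explainer and every $n\ge6$, there is a 1-guarded program with $O(n^2)$ rules and $n$ constraints, all linear equations over the integers, on which every complete run has length $G(n)$.*

In part (b), one theory conflict suffices for clear-box integration, while no choice of base solver helps the other two schemas. The coefficients of the equations depend on the explainer. They come from Ramsey's theorem, and we claim no bound on their size.

*Proof.* (a) Fix a core $C$ of size $k$ and consider the iterations with $C\subseteq M_t$. In each of them $|L_t|\le k$.

The sets $L_t\setminus C$ are pairwise distinct. Indeed, if $L_s\setminus C=L_t\setminus C$ with $s<t$, then $L_s\subseteq C\cup L_t\subseteq M_t$, which is impossible in a run. The number of these iterations is therefore at most
$$\sum_{d=0}^k\binom{n-k}{k-d}\le\sum_{d=0}^kG(n-d).$$
The function $G$ is nondecreasing. It satisfies $G(n+3)\ge2G(n)$, because $\binom{N+2}{i+1}\ge2\binom Ni$. So the last sum is at most $G(n)\sum_{d\ge0}2^{-\lfloor d/3\rfloor}=6G(n)$. Summing over an optimal family of cores proves (a).

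(b) Choose $k$ with $\binom{n-k}k=G(n)$. Since $n\ge6$, we may take $k\ge2$. For each positive integer $a$, consider the equation
$$e_a:\quad x_0+ax_1+\dots+a^{k-2}x_{k-2}=a^{k-1}.$$
It says that $a$ is a root of the monic polynomial $z^{k-1}-\sum_ix_iz^i$. Any $k-1$ or fewer of these equations have a common integer solution, and any $k$ of them have none. Let $e'_a$ be a copy of $e_a$ on a disjoint set of variables.

For $k$-element sets $I,I'$ put
$$K(I,I')=\{e_a:a\in I\}\cup\{e'_a:a\in I'\}.$$
Every core inside $K(I,I')$ contains its whole first half or its whole second half.

Color each $2k$-element set of positive integers as follows. Split it into its $k$ smallest members $I$ and its $k$ largest members $I'$. Record whether the explanation of $K(I,I')$ contains the whole second half. By the theorem of Ramsey (1930), there is an infinite set all of whose $2k$-element subsets have the same color. Let $H$ be its first $n-k$ members and $H'$ the next $n-k$.

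Suppose that the explanations always contain the second half. Fix a $k$-element set $I\subseteq H$. Take the fact $g_1$ and the rules (1) with $C_1=\{e_a:a\in I\}$. Add rules that require exactly $k$ of the equations $e'_a$ with $a\in H'$. A counter expresses this with $O(n^2)$ rules.

The candidates are the $G(n)$ sets $K(I,I')$ with $I'\subseteq H'$. Each explanation contains the second half of its own candidate, so it is contained in no other candidate. Every complete run therefore lists all candidates.

In the other case, the explanations always contain the first half. We then fix $I'\subseteq H'$ and let $I\subseteq H$ vary. ∎

## 5 Explainers with Bounded Memory

Theorems 1 and 2 leave open whether a small amount of memory already removes the exponential cost. It does not. The next bound also avoids large coefficients.

**Theorem 3.** *Let $q\ge20$, $m=2^a$ for an integer $a\ge0$, and $n=2a+3q$. For every explainer with at most $mq/8$ bits of memory, there is an $m$-guarded program with at most $n$ difference constraints and $O(m^2+mn)$ rules on which the explainer has a run of length at least $2^{q/4-1}$.*

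For $a\le q/8$, the memory allowed is $\Omega(mn)$ bits and the run has length $2^{\Omega(n)}m$. In contrast, Section 3.1 obtains $O(n^2m)$ iterations on the same constraints with $O(mn^3)$ bits. The base solver in Theorem 3 is adversarial, in that its choices depend on the explainer's state.

*Proof.* Use the cycle system with $a$ *index slots* of size 2 and $q$ *data slots* of size 3. For $j\in[m]$, let $C_j$ be a transversal that spells $j-1$ in binary on the index slots. Its data part is chosen below.

*Class* $j$ consists of the $2^q$ sets obtained by adding to $C_j$ one further member of every data slot. The classes form the candidates of the following program:

- the rules (1);
- rules that choose exactly one $g_j$;
- a choice rule $\{f_s\}$ for each data slot $s$;
- the rules $\mathit{required}(c)\leftarrow g_j,f_s$ and $\mathit{required}(c')\leftarrow g_j,\mathit{not}\ f_s$, where $c,c'$ are the members of data slot $s$ outside $C_j$.

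For each state $\sigma$ and core $M$, fix a transversal $\tau(\sigma,M)$ inside the explanation given for $M$ in state $\sigma$. A member $M$ of class $j$ is *near for* $\sigma$ if $\tau(\sigma,M)$ differs from $C_j$ in at most $q/4$ slots. Otherwise it is *far for* $\sigma$. The state $\sigma$ *knows* $j$ if at least half of class $j$ is near for $\sigma$.

Choose the data parts of $C_1,\dots,C_m$ independently and uniformly. Fix $\sigma$ and $j$, and choose $M$ uniformly in class $j$. Given $M$, the set $C_j$ is uniform among the $2^q$ transversals inside $M$. So the number of slots where it differs from $\tau(\sigma,M)$ is binomial with parameters $q$ and $1/2$. By Hoeffding's inequality, $M$ is near with probability at most $e^{-q/8}$. By Markov's inequality,
$$\Pr[\sigma\text{ knows }j]\le2e^{-q/8}<2^{-q/8},$$
where the last step uses $q\ge20$.

For fixed $\sigma$ these events are independent over $j$. There are at most $2^{mq/8}$ states. Hence we can fix $C_1,\dots,C_m$ so that no state knows every $j$.

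We now build a run in which each candidate is far for the state in which it is presented. Suppose that $t<2^{q/4-1}$ iterations have been made and the current state is $\sigma$. Choose $j$ that $\sigma$ does not know. More than half of class $j$ is far for $\sigma$.

An earlier transversal from another class has different index bits, so it lies in no member of class $j$. An earlier transversal from class $j$ differs from $C_j$ in more than $q/4$ slots, so it lies in at most a $2^{-q/4}$ fraction of the class. Less than half of class $j$ therefore contains an earlier transversal. Some member is far for $\sigma$ and contains no earlier explanation, and the run continues with it. ∎

**Remark.** Under the other semantics considered by Balduccini and Lierler, a false constraint atom imposes the complement of its constraint. Theorems 1 and 3 carry over, with different constants and with three-variable inequalities in place of difference constraints.

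For the upper bound, apply Lemma 1 to the $2n$ literals. For the lower bounds, keep all atoms of the cycle system in the program and replace $c_{s,a}$ by $x_{s+1}-x_s-z_{s,a}\ge a$, with a fresh variable $z_{s,a}\in\{0,\dots,n\}$. Its complement can always be met by $z_{s,a}=n$. So a consistent set of literals is infeasible exactly when its positive part contains a transversal, and the proofs are unchanged. We do not claim Theorem 2 under that semantics.

## 6 A Short Review of Related Results

Work on explanations has mostly aimed at making them small. Ostrowski and Schaub (2012) filter the conflicts of an external constraint solver in CLINGCON. Babatunde et al. (2026) shrink individual conflicts in nonlinear arithmetic by solving a set covering problem. Theorem 2 gives a worst-case justification of this aim among deterministic memoryless rules. Theorem 1 shows that such rules are exponentially far from optimal.

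Hadarean et al. (2015) bound from below the number of theory conflicts in every DPLL(T) proof of certain formulas. Robere et al. (2018) characterize SMT solvers by proof systems. Those results concern the best proof that exists. Ours concern programs that have very short proofs, and measure the cost of finding the needed lemmas from the theory side. The last step of Theorem 2(b), in which each explanation excludes one candidate, resembles the non-interference argument of Hadarean et al. Our cycle systems resemble the diamond benchmarks that they discuss.

The closest work is on online set cover, with candidates as elements and cores as sets. For $N$ elements and $M$ sets, Alon et al. (2009) give a deterministic $O(\log M\log N)$-competitive algorithm. Over a wide range of parameters they also prove the lower bound
$$\Omega\!\left(\frac{\log M\log N}{\log\log M+\log\log N}\right).$$
Levin (2026) proves a bound of the same form for randomized algorithms. Our upper bound uses the method of Alon et al., and the idea of repeating an elimination game over many phases is also theirs.

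These lower bounds do not imply Theorem 1(b). For $M,N\le2^n$ they give at most order $n^2/\log n$. They also allow arbitrary set systems, whereas a core can cover only its supersets among $n$ constraints. This restriction matters: for cover number 1 it already limits the ratio to $n+1$. The shared addresses and Lemma 2 are what realize the full product $n^2$ under the restriction. Repeated halving with summable errors, used in that lemma, is a familiar device in discrepancy theory (Matoušek 1999).

Memoryless explainers are related to universal set cover (Jia et al. 2005), where each element is assigned a set in advance and the best ratio is about $\sqrt N$. There the whole set system is known beforehand. An explainer for ez-programs sees only the constraints currently required, which is why the ratio $\varphi^n$ can exceed $2^{n/2}$.

## 7 Conclusions

We have measured how far black-box and grey-box integration can be improved by a deterministic choice of explanations made without access to the program. Relative to the optimal number of theory conflicts, the best worst-case ratio is $\Theta(n^2)$ with memory and $\varphi^{n-O(\log n)}$ without it. A polynomial ratio requires memory that grows at least linearly with the cover number.

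Balduccini and Lierler call for richer interfaces between solvers. Our bounds single out one feature of such an interface, the ability to keep information across calls to the theory solver. They also show that a quadratic gap to the best clear-box refutation remains, whatever is kept.

Two questions are left open. Our lower bounds concern deterministic explainers, and we have not determined the optimal ratios for randomized ones. Also, the explainer of Theorem 1(a) takes exponential time. It would be useful to identify constraint languages and programs for which a polynomial ratio can be achieved efficiently.

## References

Alon, N., Awerbuch, B., Azar, Y., Buchbinder, N., and Naor, J. 2009. The online set cover problem. *SIAM Journal on Computing* 39(2), 361–370.

Babatunde, A., England, M., and Sadeghimanesh, A. 2026. Optimising cylindrical algebraic coverings for use in SMT by solving a set covering problem with reasons. arXiv:2601.14424.

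Balduccini, M. and Lierler, Y. 2017. Constraint answer set solver EZCSP and why integration schemas matter. *Theory and Practice of Logic Programming* 17(4), 462–515. Corrected version: arXiv:1702.04047.

Hadarean, L., Horn, A., and King, T. 2015. A concurrency problem with exponential DPLL(T) proofs. arXiv:1506.01602.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

Jia, L., Lin, G., Noubir, G., Rajaraman, R., and Sundaram, R. 2005. Universal approximations for TSP, Steiner tree, and set cover. In *Proceedings of STOC 2005*.

Levin, R. 2026. An $\tilde\Omega(\log n\log m)$ information-theoretic lower bound for randomized online set cover. arXiv:2609.20610.

Matoušek, J. 1999. *Geometric Discrepancy: An Illustrated Guide*. Springer.

Nieuwenhuis, R., Oliveras, A., and Tinelli, C. 2006. Solving SAT and SAT modulo theories: From an abstract Davis–Putnam–Logemann–Loveland procedure to DPLL(T). *Journal of the ACM* 53(6), 937–977.

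Ostrowski, M. and Schaub, T. 2012. ASP modulo CSP: The clingcon system. *Theory and Practice of Logic Programming* 12(4–5), 485–503.

Ramsey, F. P. 1930. On a problem of formal logic. *Proceedings of the London Mathematical Society* (2) 30, 264–286.

Robere, R., Kolokolova, A., and Ganesh, V. 2018. The proof complexity of SMT solvers. In *Proceedings of CAV 2018*.

Valiant, L. G. 1984. A theory of the learnable. *Communications of the ACM* 27(11), 1134–1142.
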